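# How hard is it to know how many times we need an assumption?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haeusler showed that no fixed number of uses of an assumption suffices for normal Natural Deduction proofs in purely implicational minimal logic. We study the cost of finding the number that a given formula needs. If we count uses nested in one another, deciding whether $k$ of them suffice is EXPTIME-complete for each fixed $k\ge2$, and 2EXPTIME-complete when freely usable axioms are allowed. In both cases, however, the least $k$ can be computed up to an error of one in polynomial space. If we count all the uses discharged by one rule, the problem is PSPACE-complete for each fixed $k\ge2$. With axioms, finding the least such count is known to be non-elementary, and we show that an error of one makes it elementary.

## 1 Introduction

Deciding the tautologies of purely implicational minimal logic, $\mathbf M_\to$, is PSPACE-complete (see [13]). One difficulty for a proof procedure is that it cannot discard an assumption after using it (see [6]). Haeusler [7] gave tautologies $\varphi_m$ whose normal proofs use one assumption at least $2^m$ times. He observed that each tautology has a bound of its own, and suggested that a bound common to all of them would have made the search space polynomial. We ask how hard it is to find the bound of a given formula, and whether searching with a bound is really easier than searching without one.

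There are two natural counts. The *total* count $\mu$, used in [7], counts all the occurrences discharged by one introduction. The *nested* count $\nu$ counts only occurrences lying each inside an argument of the previous one. The second is the number of repetitions that a backward chaining procedure sees on one branch. We consider both counts for formulas and for derivations from a finite set of axioms, whose uses are free.

Buss and Iemhoff [2] bounded the depth of cut-free intuitionistic proofs and the reuses of their left implication rules. The case $\mu=1$ is BCK logic, where provability is NP-complete and, by a theorem of Tanaka, deducibility from axioms is TOWER-complete (see [14] for both). Lambda terms with at most $k$ occurrences per binder have been studied enumeratively (see [1]), and limits on repetition within a play appear in dialogue games (see [10]). We know of no earlier result on the complexity of bounds $k\ge2$, or on approximating the least bound. We obtain the following picture, where $k$ is fixed in the middle column.

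| Count | Is it at most $k$? | Finding it up to one |
|---|---|---|
| nested, formulas | EXPTIME-complete ($k\ge2$) | polynomial space |
| nested, with axioms | 2EXPTIME-complete ($k\ge1$) | polynomial space |
| total, formulas | PSPACE-complete ($k\ge2$) | polynomial space, even exactly |
| total, with axioms | TOWER-complete for $k=1$ [14] | doubly exponential space |

In the second and fourth rows, the hierarchy theorems make the gap between the two columns unconditional.

Our lower bounds follow the practice of encoding counter systems in substructural logics (see [9] and [8]). The obstacle here is that every assumption brings $k$ uses at once. Our upper bounds adapt Rackoff's induction [12] to take advantage of one spare use, and the polynomial space algorithm combines this with Morris's approximate counting [11].

Section 2 defines the counts. Section 3 shows that a bound on nesting can force doubly exponential proofs. Section 4 treats the exact problems, and sections 5 and 6 the approximate ones. Throughout the article, derivations are tree-like normal derivations in Natural Deduction.

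## 2 Counting assumptions in $\mathbf M_\to$

Implication associates to the right. If $\Delta$ is the list $E_1,\dots,E_l$, then $\Delta\to p$ stands for $E_1\to\dots\to E_l\to p$. Every formula has the form
$$A=(\Delta_1\to q_1)\to\dots\to(\Delta_r\to q_r)\to p,\tag{1}$$
where $r\ge0$ and $p,q_1,\dots,q_r$ are letters. We call $p$ the *head* of $A$ and the formulas $\Delta_j\to q_j$ its *arguments*. The size $|A|$ is the number of occurrences of letters in $A$.

A *sequent* $\sigma$ is $\Gamma\Rightarrow\varphi$, where $\Gamma$ is a finite set of formulas, called *axioms*. These are not schemes. We identify $\varphi$ with $\emptyset\Rightarrow\varphi$. We write $\varphi=\Delta_0\to p_0$, and $n\ge2$ bounds the total size of $\sigma$.

A derivation of $\sigma$ derives $\varphi$ with open assumptions in $\Gamma$. An introduction discharges the occurrences bearing its label, as an abstraction does in a lambda term. We take derivations in expanded normal form. That is, a letter $p$ is obtained from an assumption (1) by $r$ eliminations, and each argument is obtained from $q_j$ by introductions discharging $\Delta_j$. We say that these rules *introduce* the members of $\Delta_j$.

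An occurrence of an assumption is a *use*. The uses form a tree, in which the children of a use of (1) are the uses that yield $q_1,\dots,q_r$. We place the introductions of $\Delta_j$ on the edge to the $j$-th child, and those of $\Delta_0$ on an edge entering the root. A *chain* is a path starting at the root. The *size* of a derivation is its number of uses.

**Definition 1.** A derivation is *$k$-limited* if each introduction discharges at most $k$ uses. It is *$k$-nested* if each introduction discharges at most $k$ uses on any one chain. We write $\mu(\sigma)$ and $\nu(\sigma)$ for the least $k\ge1$ such that $\sigma$ has a $k$-limited or a $k$-nested derivation, respectively. Both are $\infty$ if $\sigma$ is not derivable.

Expanding a normal derivation only adds assumptions that are used once, so the restriction to expanded form affects neither number.

Consider the least set containing $\Delta_0$ and containing the members of $\Delta_1,\dots,\Delta_r$ whenever (1) is an axiom or belongs to the set. Let $\mathcal A$ be this set with the axioms removed, since uses of axioms can always be left open. Each member of $\mathcal A$ is the left side of an implication in $\sigma$, so $|\mathcal A|<n$. We read formulas and lists as vectors in $\mathbb N^{\mathcal A}$, with axioms counting as zero.

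For real $\kappa\ge1$, the game $G_\kappa$ is the usual game of proof search (see [15]) with credits added. A position $(u,p)$ consists of a non-negative *credit* $u(A)$ for each $A\in\mathcal A$ and a letter $p$, the *goal*. Play starts at $(\kappa\Delta_0,p_0)$. A round goes as follows.

- Prover chooses $A\in\Gamma\cup\mathcal A$ with head $p$, written as in (1). If $A\in\mathcal A$, he needs $u(A)\ge1$.
- If $r=0$, Prover wins. Otherwise Opponent chooses $j$, and the position becomes $(u-A+\kappa\Delta_j,\ q_j)$.

Prover loses if he cannot move or the play is infinite.

**Lemma 1.** *For integer $k$, Prover wins $G_k$ if and only if $\nu(\sigma)\le k$.*

*Proof.* A $k$-nested derivation is a winning strategy whose plays are its maximal chains. Conversely, a winning strategy is a finite tree of uses, by König's lemma. Working away from the root, attach each use of $A\in\mathcal A$ to an earlier introduction of $A$ that has so far discharged fewer than $k$ uses on that chain. There is one, because the credit of $A$ is positive. Q.E.D.

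**Lemma 2.** *(a) If $\sigma$ is derivable, then $\nu(\sigma)\le n$ and $\mu(\sigma)\le n^{n^2}$.*

*(b) Let $\Gamma=\emptyset$ and let $k\ge2$ be an integer. The lengths of plays and the credits in $G_k$ are at most $k^n$, and so is the size of every $k$-limited derivation.*

*Proof.* (a) Label each use with its head and the set of members of $\mathcal A$ introduced on the edges leading to it. In a smallest derivation no chain repeats a label, since the later subtree could replace the earlier one. The sets increase along a chain, so they take at most $n$ values. Hence a chain has at most $n$ uses of any formula and at most $n^2$ uses in all. Each use has fewer than $n$ children.

(b) Give $A$ the weight $k^{|A|}$. A list of total size $l$ weighs at most $k^l$, so $k\Delta_0$ weighs at most $k^n$. If $r\ge1$ in (1), the lists $\Delta_j$ have total size at most $|A|-2$. Thus $k(\Delta_1+\dots+\Delta_r)$ always weighs at least one less than $A$, and each round lowers the weight of the credit.

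If a $k$-limited derivation has $N$ uses of total weight $W$, the same estimates give $W\le k^n+(W-N)$. Q.E.D.

For $u\in\mathbb N^{\mathcal A}$, say that $(u,p)$ is *$k$-derivable* if $p$ has a $k$-limited derivation whose open uses, apart from axioms, are at most $u(A)$ uses of each $A\in\mathcal A$. The $k$-limited derivations of $\sigma$ correspond to those of $(k\Delta_0,p_0)$, with the same size.

**Lemma 3.** *Whether $\sigma$ has a $k$-limited derivation of size at most $N$ can be decided in space polynomial in $n+\log k+\log N$.*

*Proof.* To derive $(u,p)$ within size $s$, guess a formula (1), vectors $u_j\in\mathbb N^{\mathcal A}$ with $A+\sum u_j\le u$, and sizes $s_j$ with $1+\sum s_j\le s$. Then derive each $(u_j+k\Delta_j,q_j)$ within size $s_j$. Treat a largest $s_j$ last, reusing the current stack frame. Every other call at least halves the size, so there are $O(\log N)$ frames, each of polynomial length. Now apply Savitch's theorem. Q.E.D.

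## 3 Needing doubly exponentially many assumptions

We begin with the formulas of [7]. Put $\xi_0=C$ and
$$P_i=((D_i\to\xi_{i-1})\to D_i)\to D_i,\qquad \xi_i=P_i\to\xi_{i-1},\qquad \varphi_m=\xi_m\to C.$$
Their total count is at least $2^m$, but their nested count is small.

**Fact 1.** $\nu(\varphi_m)=m+1$.

*Proof.* At goal $C$, Prover uses $\xi_m=P_m\to\dots\to P_1\to C$, and the goal becomes some $D_i$. He wins if $D_i$ is available. Otherwise he uses $(D_i\to\xi_{i-1})\to D_i$, which makes $D_i$ available and restores the goal $C$. So $m+1$ uses of $\xi_m$ suffice. If Opponent answers the $i$-th use of $\xi_m$ with $P_i$, for $i=1,\dots,m$, all these moves are forced, and $m+1$ uses are needed. Q.E.D.

Our next examples are easier to describe with axioms, which can be removed afterwards. Let $\varphi$ have head $h$, and put
$$F_0=(\Gamma\to h)\to h,\qquad F_{i+1}=(F_i\to h)\to h.$$

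**Lemma 4.** *A $k$-nested proof of $F_m\to\varphi$ yields a $k$-nested derivation of $\Gamma\Rightarrow\varphi$ with the same leaves. Conversely, if Prover wins $G_k$ for $\Gamma\Rightarrow\varphi$ using each axiom at most $k^{m+2}$ times in any play, then $\nu(F_m\to\varphi)\le k$.*

*Proof.* A use of one of the new assumptions $F_i$ has a single child, with the same goal. Deleting these uses and their introductions proves the first claim. For the second, Prover begins by using $F_m$ exactly $k$ times, then $F_{m-1}$ exactly $k^2$ times, and so on down to $F_0$. He then has credit $k^{m+2}$ for each member of $\Gamma$. Q.E.D.

**Proposition 1.** *For each fixed $K\ge2$ there are tautologies $\psi_m$ of size $O(m)$ such that:*

1. *$\psi_m$ has a $2$-nested proof;*
2. *$\psi_m$ has a $(K+1)$-nested proof of size $O(m)$;*
3. *in every $K$-nested proof of $\psi_m$, one introduction discharges at least $2^{(1+1/K)^m}$ uses.*

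*Proof.* Put $w=K+1$. For $1\le i\le m$ and $1\le j\le w$, take a letter $s_{i,j}$ and let $S_{i,j}=s_{i,j}\to s_{i,j-1}$, where $s_{i,0}=h$. Let $\Gamma$ consist of the formulas
$$(S_{1,j}\to h)\to(S_{1,j}\to h)\to h\qquad\text{and}\qquad (S_{i+1,j}\to h)\to s_{i,w}\quad(i<m).$$
Put $\varphi=s_{m,w}\to h$ and $\psi_m=F_{\lceil m\log_2w\rceil}\to\varphi$.

A *lap of level $0$* is a use of an axiom of the first kind. A *lap of level $i\ge1$* uses $S_{i,1},\dots,S_{i,w}$ and then a formula with head $s_{i,w}$. A won play for $\Gamma\Rightarrow\varphi$ is a sequence of laps, the last of level $m$. Each lap of level $i<m$ introduces one $S_{i+1,j}$, chosen by Prover.

For 1, Prover makes $w^{m-i}$ laps of level $i$, for $i=0,\dots,m$ in turn, introducing the formulas of the next level equally often. Lemma 4 applies.

For 2, he uses each $F_i$ once. He then makes $w$ laps of each level below $m$, introducing each formula of the next level once, and finishes with one lap of level $m$. The proof has $2^w$ maximal chains, each of length $O(m)$.

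For 3, pass to $\Gamma\Rightarrow\varphi$ by Lemma 4. Suppose that a maximal chain has $L_i$ laps of level $i$. Comparing the credit spent and received at level $i$ gives $wL_i\le KL_{i-1}$. Since $L_m\ge1$, we get $L_0\ge(1+1/K)^m$. Every maximal chain thus passes through at least this many binary nodes, so there are at least $2^{(1+1/K)^m}$ leaves. Each leaf is a use of $s_{m,w}$, which is introduced only once. Q.E.D.

By Lemma 2(b), a $K$-nested proof of a formula is never larger than doubly exponential. The proposition also shows that chains may have to be exponentially long even when the bound exceeds $\nu$. So the algorithm of section 5 cannot be a plain depth-first search.

## 4 No cheap way to find the exact bound

An *alternating vector addition system with states* (AVASS) has finitely many states, some of them final, and counters over $\mathbb N$ that start at zero. A rule either changes the state while adding $1$ or $-1$ to a counter, or is a fork $q\to q_1\wedge q_2$. Prover chooses the rules, Opponent resolves the forks, and Prover wins on reaching a final state. Deciding whether he wins from a given state is 2EXPTIME-complete [4]. See [8, sections 3.4.2 and 3.5] for the restriction to unit updates and the formulation as a game.

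We need a different presentation of these systems.

**Definition 2.** A *counter game* has finitely many counters and instructions. An instruction $\rho$ has a counter $c(\rho)$, a list $Z_1,\dots,Z_r$ of sets of counters, and a set of successor instructions not containing $\rho$. At a configuration $(\rho,z)$, Prover loses if $z(c(\rho))=0$. Otherwise he wins if $r=0$. If $r>0$, he chooses a successor $\rho'$, then Opponent chooses $j$, and the configuration becomes $(\rho',\,z-c(\rho)+Z_j)$. Prover loses if he cannot move or the play is infinite.

**Lemma 5.** *Deciding whether Prover wins a counter game, from a configuration written in unary, is 2EXPTIME-hard. Every EXPTIME language reduces in polynomial time to such games, given with a unary $m$ such that Prover wins within $2^m$ steps if he wins at all. For PSPACE languages we can also require $r\le1$ in every instruction.*

*Proof.* Given an AVASS, add a counter for each state and a further counter $o$. An idle instruction $\iota$ has counter $o$ and $Z_1=\{o\}$. Its successors are the following instructions, each with counter $q$.

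- For a rule from $q$ to $q'$ incrementing $c$, take $Z_1=\{q',c\}$ and successor $\iota$.
- For a fork $q\to q_1\wedge q_2$, take $Z_1=\{q_1\}$, $Z_2=\{q_2\}$ and successor $\iota$.
- For a rule from $q$ to $q'$ decrementing $c$, take $Z_1=\emptyset$. The only successor is a new instruction with counter $c$, $Z_1=\{q'\}$ and successor $\iota$.
- For a final state $q$, take $r=0$.

Start at $\iota$ with one unit in $o$ and one in the initial state. Each rule is simulated in at most three steps.

Every EXPTIME language is accepted by an alternating machine in polynomial space [3]. Simulate it by an AVASS with one counter for each pair of a cell and a symbol, keeping the control state and head position in the state. Writing is an increment and reading is a decrement. If the machine accepts, it does so without repeating a configuration on any path, which gives $m$. For PSPACE languages no forks are needed. Q.E.D.

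Fix $k\ge1$ and a counter game starting at $(\rho_0,z_0)$. Since every introduction gives $k$ uses, we force Prover to run through each instruction $k$ times. Take letters $h$, $x_c$ for each counter, and $s_{\rho,1},\dots,s_{\rho,k}$ for each instruction. Put $s_{\rho,0}=x_{c(\rho)}$ and
$$T_c=x_c\to h,\qquad S_{\rho,i}=s_{\rho,i}\to s_{\rho,i-1}\quad(1\le i\le k).$$
For a multiset $Z$ of counters, $T_Z$ lists the corresponding formulas $T_c$.

The set $\Gamma$ contains the letter $s_{\rho,k}$ for each instruction with $r=0$. For each other instruction $\rho$ and each successor $\rho'$, it contains
$$(S_{\rho',1}\to T_{Z_1}\to h)\to\dots\to(S_{\rho',1}\to T_{Z_r}\to h)\to s_{\rho,k},\tag{2}$$
$$(S_{\rho',i}\to h)\to s_{\rho,k}\qquad(2\le i\le k).\tag{3}$$
Finally, put $\varphi=S_{\rho_0,1}\to\dots\to S_{\rho_0,k}\to T_{z_0}\to h$.

**Lemma 6.** *Prover wins $G_k$ for $\Gamma\Rightarrow\varphi$ if and only if he wins the counter game. If he wins the latter within $t$ steps, he needs each axiom at most $t$ times in any play.*

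*Proof.* Let $[\rho,z]$ be the position with goal $h$, credit $kz(c)$ for each $T_c$, credit $k$ for each $S_{\rho,i}$, and no other credit. Play starts at $[\rho_0,z_0]$.

A *lap of $\rho$* uses $T_{c(\rho)},S_{\rho,1},\dots,S_{\rho,k}$ and then an axiom with head $s_{\rho,k}$. Inspecting the heads shows that, from goal $h$, Prover can win or return to $h$ only by a lap. A lap of $\rho$ that does not win introduces exactly one $S$-formula, which belongs to a different instruction.

Consider play from $[\rho,z]$. Until $k$ laps have been completed, no other instruction has credit for all its $k$ formulas. So the first $k$ laps must be laps of $\rho$. None is possible if $z(c(\rho))=0$. Otherwise, if $r=0$ the first lap wins, and if $r>0$ there is enough credit for all $k$.

After these $k$ laps, the formulas $S_{\rho,i}$ have no credit. Another lap is possible only if the $k$ formulas just introduced are $S_{\rho',1},\dots,S_{\rho',k}$ for one successor $\rho'$. In that case (2) and each formula (3) for $\rho'$ were used exactly once. Opponent chose $j$ at (2), knowing $\rho'$, and the position is now $[\rho',z-c(\rho)+Z_j]$.

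Thus Prover can imitate any step of the counter game, and any other behaviour loses. Q.E.D.

**Theorem 1.** *For each fixed $k\ge2$, deciding $\nu(\varphi)\le k$ for formulas is EXPTIME-complete. For each fixed $k\ge1$, deciding $\nu(\sigma)\le k$ for sequents is 2EXPTIME-complete. Both problems remain hard on inputs with $\nu\le k+1$.*

*Proof.* For formulas, Lemma 2(b) leaves at most $n(k^n+1)^n$ positions in $G_k$, so the game can be solved in exponential time. For sequents, $G_k$ is an AVASS of polynomial size, a round being a decrement followed by forks and increments.

Hardness for sequents follows from Lemmas 5 and 6. For formulas, use the second claim of Lemma 5 and pass to $F_m\to\varphi$ by Lemma 4, noting that $2^m\le k^{m+2}$.

For the last claim, write Haeusler's $\varphi_k$ in fresh letters and add the antecedent $\varphi_k\to h$ to the formula to be proved. Using this assumption starts the game for $\varphi_k$, with no way back to $h$. By Fact 1, this loses in $G_k$ and wins in $G_{k+1}$. Q.E.D.

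**Theorem 2.** *For formulas, $\mu$ is computable in polynomial space, and deciding $\mu(\varphi)\le k$ is PSPACE-complete for each fixed $k\ge2$.*

*Proof.* By Lemma 2 it suffices to try each $k\le n^{n^2}$, applying Lemma 3 with $N=\max(k,2)^n$. For hardness, take the games with $r\le1$ from Lemma 5 and form $F_m\to\varphi$ as above. Every assumption then has at most one argument. Hence every proof is a single chain, and $\mu=\nu$. Q.E.D.

## 5 Finding the nested bound up to one

We first show that half a spare use per introduction lets Prover win in exponentially many rounds, even with axioms. Then we replace the credits by counters that have polynomially many states and never decrease.

**Lemma 7.** *Let $k\ge1$ be an integer. If Prover wins $G_k$, then he wins $G_{k+1/2}$ within $H=n\,((2k+4)n^2)^n$ rounds.*

*Proof.* For $X\subseteq\mathcal A$, let $G^X_\kappa$ be the game in which the formulas outside $X$ are treated as axioms. Put $H_i=n((2k+4)n^2)^i$. We show by induction on $i=|X|$ that a position winning in $G^X_k$ is won within $H_i$ rounds in $G^X_{k+1/2}$. This suffices, since extra credit does no harm.

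A strategy that wins $G^X_k$ as fast as possible never repeats a position. This settles $i=0$, where there are at most $n$ positions.

For $i>0$, Prover follows such a strategy in $G^X_{k+1/2}$, keeping track of the *virtual* position that he would have in $G^X_k$. The real credit of $A$ exceeds the virtual one by half the number of introductions of $A$ since the start. As soon as some $A\in X$ has real credit at least $H_{i-1}$, he switches to the strategy given by the induction hypothesis for $X\setminus\{A\}$ and the virtual position. This takes at most $H_{i-1}$ further rounds, so the credit of $A$ lasts.

It remains to count the positions before the switch. Up to the last of them, each $A\in X$ has been introduced fewer than $2H_{i-1}$ times. Its initial credit was below $H_{i-1}$, so it has been used fewer than $(2k+1)H_{i-1}$ times. Hence the virtual credit changes fewer than $n(2k+3)H_{i-1}$ times. While it stays constant, no goal repeats. The whole play therefore has at most $n^2(2k+3)H_{i-1}+H_{i-1}\le H_i$ rounds. Q.E.D.

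We use the floating-point form [5] of Morris's counter [11]. Given an integer $M$, put
$$w_s=2^{\lfloor s/M\rfloor},\qquad f(s)=w_0+\dots+w_{s-1}.$$
The counter starts in state $0$. An increment moves it from $s$ to $s+1$ with probability $1/w_s$, and otherwise leaves it unchanged. In state $s$ its *estimate* is $f(s)$. We need the estimate to be accurate at all times simultaneously.

**Lemma 8.** *Let $0<\eta<1$ and $M\ge4/\eta$, and let $L$ be a positive integer. With probability at least $1-22L/(M\eta^2)$, the following holds for all $z$: if the state after $z$ increments is $s<ML$, then $|z-f(s)|\le\eta f(s)$.*

*Proof.* For $s<M$ the estimate is exact. In general, let $Y_s$ be the number of increments needed to reach $s$. It is a sum of independent geometric variables with means $w_t$ and variances at most $w_t^2$, for $t<s$. In particular its mean is $f(s)$.

Fix $b$ with $1\le b<L$. The variance of $Y_{(b+1)M}$ is at most $\frac43M4^b$. By Kolmogorov's maximal inequality, except with probability at most $22/(M\eta^2)$, we have
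$$|Y_s-f(s)|\le\eta M2^{b-2}\qquad\text{for all }s\le(b+1)M.$$
Suppose that this holds and that the state $s$ satisfies $bM\le s<(b+1)M$. Then $Y_s\le z<Y_{s+1}$ and $f(s)\ge M2^{b-1}$. Therefore
$$|z-f(s)|\le 2^b+\eta M2^{b-2}\le\eta M2^{b-1}\le\eta f(s).$$
A union bound over $b$ finishes the proof. Q.E.D.

**Theorem 3.** *A deterministic algorithm working in polynomial space, given a sequent $\sigma$, either reports correctly that $\sigma$ is not derivable or returns $a$ with $\nu(\sigma)\in\{a,a+1\}$.*

*Proof.* For each $k\le n$ we give a test that accepts if $\nu(\sigma)\le k$ and rejects if $\nu(\sigma)>k+1$. The algorithm returns the least accepted $k$. If none is accepted, $\sigma$ is not derivable, by Lemma 2(a).

Take $H$ from Lemma 7, and let $L$ be least with $2^L>2n(H+1)$. Put
$$\eta=\frac1{8k+7},\qquad M=\frac{176\,nL}{\eta^2}.$$
Both $L$ and $M$ are polynomial in $n$, and $\frac{1+\eta}{1-\eta}=\frac{k+1}{k+3/4}$.

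*A game with chance.* Let $U(A)$ and $I(A)$ count the uses and introductions of $A$ so far in a play, including the introductions of $\Delta_0$. A use of $A\in\mathcal A$ is legal in $G_\kappa$ exactly when $U(A)\le\kappa I(A)$ after counting that use.

The game $G^*$ has the same rounds but no credits. Each of the numbers $U(A)$ and $I(A)$ is instead tracked by its own random counter, with estimates $\hat U(A)$ and $\hat I(A)$. Prover loses immediately in any of these cases:

1. he chooses $A\in\mathcal A$ and, after counting this use, $\hat U(A)>(k+\frac34)\hat I(A)$;
2. a counter reaches state $ML-1$;
3. $H$ consecutive rounds end without a win and without a change of state in any counter.

At most $2nML$ rounds change a counter, so a play has at most $B=(2nML+1)(H+1)$ rounds. The *value* of $G^*$ is Prover's probability of winning under optimal play.

We may toss the coins of each counter in advance, hidden from the players. Its state after $z$ increments then does not depend on the play. By Lemma 8, with probability at least $3/4$ all the counters are accurate throughout, whatever the players do. Call this the *good event*.

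*If $\nu(\sigma)\le k$, the value is at least $3/4$.* Prover follows the strategy of Lemma 7, so case 3 does not arise. Assume the good event. The true counts are at most $n(H+1)$, whereas $(1-\eta)f(ML-1)\ge2^{L-1}>n(H+1)$. This excludes case 2. Since $U(A)\le(k+\frac12)I(A)$, we also have
$$\hat U(A)\le\frac{(k+\frac12)(k+1)}{k+\frac34}\,\hat I(A)\le(k+\tfrac34)\hat I(A),$$
which excludes case 1. So Prover wins.

*If $\nu(\sigma)>k+1$, the value is at most $1/4$.* As long as Prover's moves are legal in $G_{k+1}$, Opponent can keep the position losing for him in that game. To win, Prover must therefore make a move with $U(A)>(k+1)I(A)$. On the good event this gives
$$\hat U(A)>(k+1)\frac{1-\eta}{1+\eta}\,\hat I(A)=(k+\tfrac34)\hat I(A),$$
and he loses.

*Computing the value.* Let $V(\mathbf s,p,t)$ be the value when the counters are in states $\mathbf s$, the goal is $p$, and exactly $t$ rounds have passed since the last change of state or the start. Thus $V(\mathbf s,p,H)=0$.

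For a given $\mathbf s$, compute the vector $(V(\mathbf s,p,t))_p$ for $t=H-1,\dots,0$, keeping only the previous vector. Each entry is obtained by maxima, minima and averages from $0$, $1$, entries of the previous vector, and values $V(\mathbf s',q,0)$ in which some counter has advanced. Obtain these last values by recursive calls. Counters never decrease, so the recursion has depth at most $2nML$.

A round involves at most $n+1$ increments. Its outcomes and their exact dyadic probabilities can thus be enumerated in polynomial space. Round each computed entry to $\lceil\log_2 8B\rceil$ binary places. Maxima, minima and averages do not enlarge errors, so the error accumulated over $B$ rounds is at most $1/8$. Each call uses polynomial space. The test accepts if the computed value of $G^*$ exceeds $1/2$. Q.E.D.

Polynomial space is the right bound for this task, since the algorithm in particular decides $\mathbf M_\to$.

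## 6 Finding the total bound up to one

Deductions from axioms in BCK logic correspond to natural deductions in which each introduction discharges at most one occurrence, and normalization preserves this property. So Tanaka's theorem [14, Corollary 23] says that deciding $\mu(\sigma)=1$ is TOWER-complete. By Lemma 3, the size of a smallest $1$-limited derivation has no elementary bound. One spare use changes this.

**Theorem 4.** *If a sequent of size at most $n$ has a $k$-limited derivation, then it has a $(k+1)$-limited derivation whose size $N$ satisfies*
$$\log_2N\le(2kn^2)^{(n+4)^n}.$$

*Proof.* View a derivation of $(u,p)$ as a tree with a *payment*. Each use of $A\in\mathcal A$ receives one unit, from the *stock* $u(A)$ or from an introduction of $A$ on an edge leading to it. In a $k$-limited derivation each introduction pays at most $k$. If the stock and the limit are integers, fractional payments are as good as integral ones, by the integrality theorem for network flows.

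As in Lemma 7, count only the formulas in a set $X\subseteq\mathcal A$ and treat the others as axioms. By induction on $i=|X|$ we find $N_i$ such that every $k$-derivable position is $(k+1)$-derivable within size $N_i$. We can take $N_0=n^n$, since then no chain needs to repeat a goal.

Let $i>0$ and write $N=N_{i-1}$. Call $(u,p)$ *rich* if $u(A)\ge N$ for some $A\in X$. A rich $k$-derivable position is $(k+1)$-derivable within size $N$: apply the induction hypothesis to $X\setminus\{A\}$ and pay for all uses of $A$ from the stock.

*Cells.* The *rank* of a $k$-derivable position is the least size of a $k$-limited derivation of it. Put two non-rich positions in the same *cell* if they have the same goal, the same zero coordinates, and the same value of $\lfloor\log_{1+1/k}u(A)\rfloor$ in every other coordinate. Two vectors $u,u'$ in one cell satisfy $u'\le(1+1/k)u$. Since $(1+1/k)^k\ge2$, the number $Q$ of cells satisfies
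$$Q\le n\,(2+k\log_2N)^n.$$
In each cell that contains a $k$-derivable position, choose one of least rank as its *representative*.

*The trunk.* Take a non-rich $k$-derivable position $(u,p)$ and a smallest $k$-limited derivation of it. To each node $y$ assign the position $(d_y,p_y)$. Here $p_y$ is the goal at $y$, and $d_y$ counts the uses in the subtree of $y$ that are paid from the stock or from edges leading to $y$. The subtree derives this position. So, unless $y$ is the root, the position has smaller rank than $(u,p)$. No chain repeats a position, since the later subtree could replace the earlier one.

Call $y$ *fresh* if nothing in its subtree is paid from the stock. On each chain, cut just before the first node other than the root that is rich or fresh. The part containing the root is the *trunk*.

Fewer than $nN$ uses are paid from the stock, and each trunk node other than the root lies on the chain to one of them. A chain has at most $nN^n$ non-rich nodes. Hence the trunk has at most $R=n^2N^{n+1}$ nodes, and at most $nR$ subtrees have been cut off.

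*Replacing the subtrees.* If the root $y$ of a removed subtree is rich, substitute a $(k+1)$-limited derivation of $(d_y,p_y)$ of size at most $N$. Supply its stock from the sources that paid for $d_y$.

Otherwise $y$ is fresh and not rich. Let $(u',p_y)$ be the representative of its cell, which has smaller rank than $(u,p)$. Substitute a $(k+1)$-limited derivation of $(u',p_y)$. Since $u'\le(1+1/k)d_y$, we can supply its stock by multiplying the payments that made up $d_y$ by at most $1+1/k$. All these payments come from introductions, because $y$ is fresh.

After the replacements, the stock $u$ pays no more than before, and each surviving introduction pays at most $(1+1/k)k=k+1$. By integrality we have a $(k+1)$-limited derivation of $(u,p)$. If the substituted derivations have size at most $Z$, its size is at most $R+nRZ\le2nRZ$.

*The bound.* Apply this construction to the representatives in order of rank. The $j$-th gets a derivation of size at most $N(2nR)^j$. One more application covers every non-rich $k$-derivable position, so we can take
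$$N_i=N\,(2n^3N^{n+1})^{Q+1}.$$
Put $\ell=\log_2N$, so that $\ell\ge n\log_2n\ge n\ge2$. Then $Q\le n(2k\ell)^n$, and
$$\log_2N_i\le\ell+(Q+1)(n+3)\ell\le(2k\ell)^{n+3}.$$
Thus $2k\log_2N_i\le(2k\log_2N_{i-1})^{n+4}$. Since $\log_2N_0\le n^2$ and $|\mathcal A|<n$, the theorem follows on taking $X=\mathcal A$ and the position $(k\Delta_0,p_0)$. Q.E.D.

**Corollary 1.** *In space $2^{2^{O(n\log n)}}$ one can compute, for a derivable sequent $\sigma$ of size $n$, a number $a$ with $\mu(\sigma)\in\{a,a+1\}$.*

*Proof.* For each $k\le n^{n^2}$, use Lemma 3 to test for a $(k+1)$-limited derivation within the size bound of Theorem 4. The test accepts if $\mu(\sigma)\le k$ and rejects if $\mu(\sigma)>k+1$. By Lemma 2(a) some $k$ is accepted, and we return the least. Q.E.D.

## 7 Conclusion

A bound on repetitions looks like a way of making proof search cheaper at the price of completeness. For normal derivations it can have the opposite effect. A fixed bound $k\ge2$ on the total count leaves the problem PSPACE-complete. The same bound on nesting makes it EXPTIME-complete, and can force doubly exponential proofs of tautologies that have proofs with linearly many uses. The cost beyond PSPACE lies entirely in choosing between two consecutive values of $\nu$.

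Two questions remain open. We do not know whether the space bound of Corollary 1 can be lowered. Also, our results concern normal derivations, which correspond to goal-directed use of the Sequent Calculus. We have not determined the cost of bounding repetitions when its left rule may be applied in any order.
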